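# Limits on the Sampling Diameter for Emulated LTI Boundary Control of a Class of Reaction-Diffusion PDEs with Collocated Sensing and Actuation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much robustness to the sampling schedule emulation can provide for a 1-D reaction-diffusion PDE with diffusivity $\varepsilon$, reactivity $\lambda$ and Robin actuation. By emulation we mean that a stabilizing linear time-invariant (LTI) output feedback drives a zero-order hold and is not told the held value. For collocated sensing, the largest sampling diameter that any such controller tolerates under all schedules is determined within a factor $2+o(1)$ as $\lambda/\varepsilon\to\infty$. For a fixed Robin coefficient it equals $\varepsilon^{-1}\exp(-(\kappa+o(1))\sqrt{\lambda/\varepsilon})$, where $\kappa=\frac{4\sqrt2}{\pi}\ln(1+\sqrt2)$. The upper bound covers controllers of any order, including infinite-dimensional ones, and the lower bound is achieved by finite-dimensional controllers. In contrast, for $\lambda>\varepsilon\pi^2$, the diameter $\varepsilon^{1/2}\lambda^{-3/2}$ is achievable when the flux at the opposite boundary is measured. A numerical example illustrates the gap.

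## 1 Introduction

A continuous-time controller is commonly implemented by passing its output through a sample-and-hold device. When the update instants are irregular, one needs to know how far apart they may be [2,3]. Sufficient conditions have been derived from the gain of the hold operator [4], from its passivity [5], and from Wirtinger's inequality [6]. Output feedback synthesis under unmeasured jitter is treated in [7]. In control over lossy networks, it is known to matter whether the controller learns which input was applied [8].

For infinite-dimensional systems, emulation with periodic sampling is analyzed in [9]. Arbitrary schedules of small diameter are handled in [10] for boundary state feedback of parabolic PDEs, and Lyapunov conditions for sampled-data control of such PDEs are given in [11,12,13]. The authors of [1] consider Robin actuation with collocated sensing. They prove that an observer-based backstepping controller, whose observer receives the held input, remains stabilizing under all schedules of sufficiently small diameter. They argue that anti-collocated sensing is ill-suited to sampled-data backstepping, and they note the lack of an emulation result for general boundary output feedback designs.

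These works certify particular designs. Limits that hold for every LTI controller are known for the gain margin [14] and the delay margin [15,16], where the perturbation is time-invariant and analytic interpolation applies directly. An aperiodic hold is time-varying, and a controller whose bandwidth exceeds the sampling rate can react within each hold interval. We are not aware of an earlier bound on the sampling diameter of a parabolic PDE that is valid for all LTI output feedbacks.

This paper shows how far the robustness result of [1] can be extended to arbitrary stabilizing LTI designs that do not receive the held input. With $\varepsilon=1$ and Robin coefficient $q\ge0$, the best diameter $T_c$ under collocated sensing satisfies

$$(4-o(1))\frac{\ln\Gamma}{\Gamma}\le T_c\le(8+o(1))\frac{\ln\Gamma}{\Gamma},\qquad \Gamma\asymp\lambda^{-1/4}(q+\sqrt\lambda)\,e^{\kappa\sqrt\lambda},\tag{1}$$

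as $\lambda\to\infty$. Here $\Gamma$ is an explicit finite sum and $\kappa\approx1.587$. With anti-collocated sensing and $\lambda>\pi^2$, the best diameter is at least $\lambda^{-3/2}$. For this class of controllers, collocated sensing is therefore the worse of the two configurations, by a factor exponential in $\sqrt\lambda$. The bound (1) does not apply to the sampled-data implementation in [1], and we show that supplying the held input to the observer removes the exponential loss.

The main step is a converse theorem. If a loop tolerates all schedules of a small diameter $T$, then no first-order actuator lag with time constant up to about $T/\ln(1/T)$ creates a closed-loop pole in a large disc of the right half-plane. We combine this with the conformal mapping argument of [14]. A new sufficient condition shows that the logarithm in (1) is attained.

Section 2 describes the plant and the class of controllers. Section 3 proves the necessary condition and Section 4 the sufficient one. Section 5 derives (1) and compares the sensors. Section 6 contains an example, and Section 7 concludes.

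*Notation:* $u[t]$ is the profile of $u$ at time $t$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$. A transfer function and its causal convolution operator share one symbol. The letters $c,C$ denote positive constants that may change between lines. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants.

## 2 Boundary Output Feedback and Emulation

We study the plant of [1],

$$u_t=\varepsilon u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{2}$$

with either the collocated output $y(t)=u(1,t)$ or the anti-collocated output $y(t)=u_x(0,t)$. We rescale time so that $\varepsilon=1$. The general case is recovered by replacing $\lambda$ with $\lambda/\varepsilon$ and each sampling diameter $T$ with $\varepsilon T$.

**Assumption 1.** $q\ge0$ and $\lambda>\pi^2$.

This assumption is in force throughout. It includes Neumann actuation, and the condition $q>\lambda/2$ of [1] is not needed.

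The normalized eigenfunctions $\phi_n$ of (2) are multiples of $\sin(\nu_nx)$, where

$$\nu_n+\arctan(\nu_n/q)=n\pi,\qquad n\ge1,$$

and the arctangent is $\pi/2$ if $q=0$. Set $p_n=\lambda-\nu_n^2$ and $z_n=\lambda-n^2\pi^2$, so that $p_1>z_1>p_2>z_2>\cdots$. Let $N\ge1$ be the number of positive $p_n$. The modal coordinates satisfy

$$\dot u_n=p_nu_n+b_nU,\qquad b_n=\phi_n(1),\qquad 0<|b_n|\le\sqrt2.\tag{3}$$

Let $c_n=\phi_n(1)$ or $c_n=\phi_n'(0)$, according to the sensor. Then $c_n\ne0$, $c_n=O(n)$, and

$$y=y_0+\psi*U,\qquad y_0(t)=\sum_nc_nu_n(0)e^{p_nt},\qquad\psi(t)=\sum_nc_nb_ne^{p_nt}.\tag{4}$$

The transfer function $P=\hat\psi$ is $\Delta_z/\Delta_p$ for the collocated sensor and $1/\Delta_p$ for the anti-collocated sensor, where

$$\Delta_z(s)=\frac{\sinh\sqrt{s-\lambda}}{\sqrt{s-\lambda}},\qquad\Delta_p(s)=\cosh\sqrt{s-\lambda}+q\Delta_z(s).\tag{5}$$

Both transfer functions have simple poles at the $p_n$. The first has simple zeros at the $z_n$, and the second has no zeros. As $t\to0$, we have $|y_0(t)|\le Ct^{-3/4}\|u[0]\|$ and $\psi(t)=O(t^{-1/2})$. For the second sensor $\psi$ is in fact bounded near $0$, since $P$ is integrable along vertical lines to the right of $p_1$.

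**Definition 1.** A *controller* is a map

$$V=-k*y,\tag{6}$$

where $k$ is a real measure on $[0,\infty)$ with $\int e^{-ct}|k|(dt)<\infty$ for some $c$. Write $K=\hat k$ and $S=1/(1+PK)$. The controller is *stabilizing* if $S$, $KS$ and $PS$ extend to bounded analytic functions on $\operatorname{Re}s>0$.

Controllers of the form (6) include finite-dimensional ones, those with delays, and PDE observers driven by their own command, such as the continuous-time design of [1].

For a stabilizing controller, put $f(s)=sS(s)$. Since $PS$ is analytic and $1-S=P\cdot KS$,

$$f(p)=0,\qquad f(z)=z\tag{7}$$

at every positive pole $p$ and every positive zero $z$ of $P$.

### 2.1 Emulation of the Continuous-Time Controller

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Its *diameter* is $\sup_j(t_{j+1}-t_j)$. The plant receives

$$U(t)=V(t_j),\qquad t\in[t_j,t_{j+1}),\tag{8}$$

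while the controller (6) is left unchanged.

**Definition 2.** A controller *tolerates* $T$ if $V$ is bounded for every schedule of diameter at most $T$ and every $u[0]\in\operatorname{span}\{\phi_1,\phi_2\}$. The supremum of the numbers $T$ tolerated by some stabilizing controller is denoted by $T_c$ for the collocated sensor and by $T_a$ for the anti-collocated sensor.

The upper bounds use only this weak property. The controllers in the lower bounds give exponential stability, uniformly in the schedule.

### 2.2 Well-posedness and the Holding Error

Since $\psi$ is locally integrable, $V(t)$ depends only on the initial state and on the values of $U$ before $t$. The closed loop is thus solved uniquely, one interval at a time.

Here and in Section 3 we take $u[0]=\phi_1/c_1-\phi_2/c_2$, so that $y_0(t)=e^{p_1t}-e^{p_2t}$. Define

$$d_0=k*y_0,\qquad\rho(t)=1+\int_0^t(k*\psi)(t')\,dt'.$$

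Both functions are continuous, $d_0(0)=0$, and $\hat\rho=1/f$.

Let $d(t)=U(t^-)-V(t)$ be the holding error, with $U(0^-)=0$. The jump of $U$ at $t_j$ is $-d(t_j)$. Hence (4) and (6) give

$$d(t)=d_0(t)-\sum_{t_j<t}d(t_j)\rho(t-t_j).\tag{9}$$

## 3 A Necessary Condition for Sampled-Data Stability

In this section we fix either sensor and a stabilizing controller that tolerates $T$. Lemmas 1 and 2 bound the behavior of the loop within one hold interval, and Lemma 3 selects unfavorable sampling instants. Together they yield Theorem 1.

Fix $\theta\in(0,1)$ and set

$$\tau=\frac{(1-\theta)T}{2},\qquad M=e^{p_1T/2}+\frac{2}{\sqrt{\theta p_1T}}.\tag{10}$$

We consider rates $\alpha>0$ such that

$$4(1+M\alpha T)\le\theta\exp\big((1-\theta)^2\alpha T/2\big).\tag{11}$$

Inequality (11) fails at $\alpha=0$. By convexity, if it holds for one $\alpha>0$, it holds for all larger ones.

For a locally finite set $\mathcal A\subset(0,\infty)$, define recursively

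$$g_{\mathcal A}(t)=\rho(t)-\sum_{a\in\mathcal A,\ a<t}g_{\mathcal A}(a)\rho(t-a).\tag{12}$$

**Lemma 1.** *Let $\mathcal A=\{a_1<\dots<a_m\}\subset(0,t)$ be nonempty, with $a_{i+1}-a_i\le T$ for all $i$ and $a_1+(t-a_m)\le T$. Then $|g_{\mathcal A}(t)|\le2$.*

*Proof:* Start with the periodic schedule of period $t-a_m$. Its holding error is not identically zero. Otherwise (9) would give $d_0=0$, hence $K=0$ and $f(s)=s$, contrary to (7). Choose $t'>0$ with $d(t')\ne0$, and keep only the sampling instants before $t'$.

For $i\ge0$ put $t_i'=t'+it$. We sample at all points of $t_i'+\mathcal A$, and decide successively whether to sample at $t_i'$ as well. Every sequence of decisions gives a schedule of diameter at most $T$.

By (9) and (12), the two decisions at $t_i'$ lead to values of $d(t_{i+1}')$ that differ by $d(t_i')g_{\mathcal A}(t)$. One of them therefore gives

$$|d(t_{i+1}')|\ge\tfrac12|g_{\mathcal A}(t)|\,|d(t_i')|.$$

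If $|g_{\mathcal A}(t)|>2$, these choices make $d$ unbounded, and then $V$ is unbounded too. ∎

The argument needs a nonempty $\mathcal A$, so it does not bound $\rho$ itself. For this we use the unstable pole of the plant.

**Lemma 2.** *$|\rho(t)|\le M$ for $0\le t\le\tau$.*

*Proof:* Since $\rho(0)=1$, it suffices to consider $b\in(0,\tau]$ with $m:=|\rho(b)|>0$. Put $h=\theta T$, so that $2b+h\le T$. Let $a_i=b+ih$ for $i\ge0$, and let $g=g_{\{a_0,a_1,\dots\}}$. Lemma 1 gives $|g(t)|\le2$ for $t>b$.

For $i\ge1$, Lemma 1 also applies at time $a_i+b$ to both $\{a_0,\dots,a_{i-1}\}$ and $\{a_0,\dots,a_i\}$. The two values differ by $g(a_i)\rho(b)$. Thus $|g(a_i)|\le4/m$.

The Laplace transform of (12) gives

$$f(s)\hat g(s)=1-\sum_{i\ge0}g(a_i)e^{-sa_i}.$$

Since $g$ is bounded, this identity extends to $\operatorname{Re}s>0$. Evaluating it at $p_1$, and using $f(p_1)=0$ and $g(a_0)=\rho(b)$, we obtain

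$$m\le e^{p_1b}+\frac{4}{m(e^{p_1h}-1)}\le e^{p_1T/2}+\frac{4}{m\,\theta p_1T}.$$

This inequality fails if $m>M$. ∎

**Lemma 3.** *Let $\alpha$ satisfy (11). Let $v_0$ and $\gamma$ be continuous real functions on $[0,\tau]$ with $0<\max|\gamma|\le4\min|\gamma|$. For finite $\mathcal A\subset[0,\tau)$ define*

$$v(t)=v_0(t)-\sum_{a\in\mathcal A,\ a<t}v(a)\rho(t-a),\qquad J(\mathcal A)=\alpha\int_0^\tau\gamma v\,dt-\sum_{a\in\mathcal A}\gamma(a)v(a).$$

*Then $J(\mathcal A)\ge0$ for some nonempty $\mathcal A$.*

*Proof:* Choose $\mathcal A$ at random, with the predictable intensity

$$\alpha\big(1-\theta\operatorname{sgn}(\gamma(t)v(t))\big)\in[(1-\theta)\alpha,\,2\alpha].$$

This process is obtained by thinning a Poisson process of rate $2\alpha$. If $\mathcal A$ has $n$ points, Lemma 2 gives $|v|\le(1+M)^n\max|v_0|$, so all expectations below are finite.

Put $I=\mathbb E\int_0^\tau|v|\,dt$ and $\gamma_-=\min|\gamma|$. The expected sum of a predictable process over $\mathcal A$ equals the expected integral of that process against the intensity [17]. Hence

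$$\mathbb EJ=\theta\alpha\,\mathbb E\int_0^\tau|\gamma v|\,dt\ge\theta\alpha\gamma_-I,\qquad\mathbb E\sum_{a\in\mathcal A}|v(a)|\le2\alpha I.$$

Since $|v_0|\le|v|+M\sum_a|v(a)|$, the second estimate gives $\int_0^\tau|v_0|\,dt\le(1+M\alpha T)I$. Moreover, $\mathbb P(\mathcal A=\emptyset)\le e^{-(1-\theta)\alpha\tau}$. By (11),

$$\mathbb P(\mathcal A=\emptyset)\,J(\emptyset)\le4\alpha\gamma_-(1+M\alpha T)e^{-(1-\theta)\alpha\tau}I\le\mathbb EJ.$$

Thus $J$ has nonnegative conditional expectation given $\mathcal A\ne\emptyset$, an event of positive probability. ∎

**Theorem 1.** *If a stabilizing controller tolerates $T$ and $\alpha$ satisfies (11), then $f(s)\ne-\alpha$ throughout the disc $\mathcal D=\{s:\operatorname{Re}(1/s)>2T\}$.*

*Proof:* Suppose that $f(s)=-\alpha$ for some $s\in\mathcal D$. By (7), $s$ is not a pole of $P$. Also $(KS)(s)\ne0$, since otherwise $f(s)=s$. As $\hat y_0$ has no zeros, the number $W_0=s\,(KS)(s)\,\hat y_0(s)$ is nonzero. For any schedule define

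$$W(t)=e^{st}\Big(W_0+\alpha\int_0^te^{-st'}d(t')\,dt'-\sum_{t_j<t}e^{-st_j}d(t_j)\Big).\tag{13}$$

We first show that $W$ is bounded if the diameter is at most $T$. In that case $d$ and $U$ are bounded. Multiplying $\hat d=K\hat y_0+(1+PK)\hat U$ by $f$ and continuing analytically to the point $s$ gives

$$W_0+\alpha\hat d(s)+s\hat U(s)=0.$$

The jumps of $U$ are $-d(t_j)$, so integration by parts in (13) yields

$$W(t)=U(t^-)-\int_t^\infty e^{s(t-t')}\big(\alpha d(t')+sU(t')\big)\,dt',$$

which is bounded.

We now construct a schedule for which $W$ is unbounded. Put $\beta=|s|\tau$. Since $\operatorname{Re}s>4\tau|s|^2$, we have $\tau\operatorname{Re}s>4\beta^2$ and $\beta<1/4$.

Suppose that the sampling instants before $i\tau$ have been chosen and $W(i\tau)\ne0$. Choose $\omega\in\mathbb C$ with $|\omega|=1$ such that

$$|\arg(\omega W(i\tau))|\le2\beta,\qquad\operatorname{dist}\big(\arg\omega,\tfrac\pi2+\pi\mathbb Z\big)\ge2\beta.$$

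Set $\gamma(t)=\operatorname{Re}(\omega e^{-st})$. On $[0,\tau]$, the argument of $\omega e^{-st}$ moves by at most $\beta$. Its distance from $\frac\pi2+\pi\mathbb Z$ therefore stays positive and varies by a factor of at most $3$. The same holds for the sine of that distance, so $\max|\gamma|/\min|\gamma|\le3e^{1/4}<4$.

If we sample at the points of $i\tau+\mathcal A$, then by (9) the function $v(t)=d(i\tau+t)$ has the form required in Lemma 3. Furthermore, (13) gives

$$\operatorname{Re}\big(\omega e^{-s\tau}W((i+1)\tau)\big)=\operatorname{Re}\big(\omega W(i\tau)\big)+J(\mathcal A).\tag{14}$$

Choose a nonempty $\mathcal A$ with $J(\mathcal A)\ge0$. Then

$$\frac{|W((i+1)\tau)|}{|W(i\tau)|}\ge e^{4\beta^2}\cos2\beta\ge(1+4\beta^2)(1-2\beta^2)>1.$$

By induction, $W$ is unbounded. Including $t_0=0$ changes nothing, because $d(0)=0$. Every window $[i\tau,(i+1)\tau)$ contains a sampling instant, so the diameter is at most $2\tau\le T$. This is a contradiction. ∎

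**Remark 1.** The equation $f(s)=-\alpha$ is the characteristic equation of the loop with an actuator lag $\alpha/(s+\alpha)$. It is a standard fact that Poisson sampling produces this lag on average. Poisson schedules, however, have arbitrarily long gaps, and the purpose of Lemmas 1–3 is to avoid them.

**Remark 2.** Suppose that the hold acts on the measurement instead of the command. Then (9) holds with $d_0=-y_0$, and the same proof applies with $W_0=\alpha\hat y_0(s)$. Theorem 1 and the upper bounds derived from it remain valid, with boundedness of $y$ in Definition 2.

## 4 Finite-Dimensional Sampled-Data Boundary Control

We next give a sufficient condition in terms of a desired value $H$ of the transfer function $s(1-S)$. Let $H$ be real, rational and proper, with all poles in $\operatorname{Re}s<0$ and with $a:=H(\infty)>0$. The condition is

$$m_0+\frac{2T}{\pi}m_1<\frac{a}{e^{aT}-1},\tag{15}$$

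where

$$m_0=\sup_{\operatorname{Re}s=0}\operatorname{Re}\,(H(s)-a),\qquad m_1=\sup_{\operatorname{Re}s=0}|s(H(s)-a)|.$$

We use Wirtinger's inequality as in [6] and a passivity argument as in [5]. The difference is that the direct term $a$ is integrated exactly over each hold interval, which allows $aT$ to be large.

For $\sigma\in(0,1)$ let $\mathbb C_\sigma=\{\operatorname{Re}s\ge-\sigma\}$, and put $|G|_\sigma=\sup_{\mathbb C_\sigma}|G|$. Let $\langle v,w\rangle_t=\int_0^te^{2\sigma t'}vw\,dt'$, with associated norm $\|\cdot\|_t$. If $G$ is bounded and analytic on $\mathbb C_\sigma$, then causality and Plancherel's theorem give

$$\|Gv\|_t\le|G|_\sigma\|v\|_t,\qquad\langle v,Gv\rangle_t\le\Big(\sup_{\mathbb C_\sigma}\operatorname{Re}G\Big)\|v\|_t^2.$$

**Lemma 4.** *Assume (15). For each sufficiently small $\sigma>0$ there is a constant $C_1$ with the following property. Take a schedule of diameter at most $T$ and a locally square integrable $\delta$. If $v$ is absolutely continuous on each hold interval and satisfies there*

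$$\dot v=Hv+\delta,\qquad v(t_j^+)=0,\tag{16}$$

*then $\|v\|_t\le C_1\|\delta\|_t$ for all $t\ge0$.*

*Proof:* Let $m_0'$ and $m_1'$ be the suprema that define $m_0$ and $m_1$, taken instead over $\mathbb C_\sigma$. They tend to $m_0$ and $m_1$ as $\sigma\to0$. The function $w=(H-a)v$ is absolutely continuous and satisfies

$$\langle v,w\rangle_t\le m_0'\|v\|_t^2,\qquad\|\dot w\|_t\le m_1'\|v\|_t.$$

For $t\in(t_j,t_{j+1})$ put $\ell(t)=a/(e^{a(t-t_j)}-1)$. Solving $\dot v=av+w+\delta$ gives

$$\ell(t)v(t)=\int_{t_j}^t\ell(t)e^{a(t-t')}\big(w(t')+\delta(t')\big)\,dt'.$$

The kernel is a probability density on $[t_j,t]$, bounded by $e^{aT}/(t-t_j)$. Therefore

$$|\ell(t)v(t)-w(t)|\le\int_{t_j}^t|\dot w|\,dt'+\frac{e^{aT}}{t-t_j}\int_{t_j}^t|\delta|\,dt'.$$

On each hold interval, apply Wirtinger's inequality (constant $2T/\pi$) to the first term and Hardy's inequality (constant $2$) to the second. Summing over the intervals gives

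$$\|\ell v-w\|_t\le e^{\sigma T}\Big(\frac{2T}{\pi}m_1'\|v\|_t+2e^{aT}\|\delta\|_t\Big).$$

Since $\ell\ge a/(e^{aT}-1)$, taking the inner product of $\ell v=w+(\ell v-w)$ with $v$ yields

$$\Big(\frac{a}{e^{aT}-1}-m_0'-\frac{2T}{\pi}e^{\sigma T}m_1'\Big)\|v\|_t\le2e^{(a+\sigma)T}\|\delta\|_t.$$

By (15), the coefficient on the left is positive for small $\sigma$. ∎

**Theorem 2.** *Consider either sensor. Suppose that $H$ satisfies (15) and*

$$H(0)=0,\qquad H(p)=p,\qquad H(z)=0\tag{17}$$

*at all positive poles $p$ and positive zeros $z$ of $P$. Then there are constants $C,\sigma>0$ and a finite-dimensional stabilizing controller $\dot\xi=A_c\xi+B_cy$, $V=C_c\xi$, such that*

$$\|u[t]\|+|\xi(t)|\le Ce^{-\sigma t}\big(\|u[0]\|+|\xi(0)|\big)\tag{18}$$

*for every schedule of diameter at most $T$, every $u[0]\in L^2(0,1)$ and every $\xi(0)$.*

*Proof:* *Step 1: The controller.* Put $R_0=H/s$. If $P$ has a pole or a zero at the origin, we need $R_0(0)=1$ or $R_0(0)=0$, respectively. To arrange this, add to $R_0$ a fixed multiple of

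$$\frac{\eta^2}{(s+\eta)^2}\prod_w\frac{s-w}{s+w},$$

where $w$ runs over the positive poles and zeros of $P$. This preserves (17) and $a$, and changes $m_0$ and $m_1$ by $O(\eta)$. So (15) persists for small $\eta>0$.

Fix $\sigma$ so small that Lemma 4 applies, $R_0$ has no poles in $\mathbb C_\sigma$, and $P$ has no poles or zeros in $[-\sigma,0)$. Let $\Pi_p$ and $\Pi_z$ be the products of $(s-w)/(s+1)$ over the nonnegative poles and the nonnegative zeros of $P$, respectively. Write $P=\Pi_zP_o/\Pi_p$. By (5), $P_o$ is bounded, analytic and zero-free on $\mathbb C_\sigma$, and $|1/P_o|\le Ce^{C\sqrt{|s|}}$ there.

We invert $P_o$ approximately, as is customary in sensitivity minimization [18]. For $\eta'>0$, the function $e^{-\eta'(s+1)^{3/4}}/P_o$ is analytic on $\mathbb C_\sigma$ and vanishes at infinity. The map $s\mapsto1/(s+1)$ takes $\mathbb C_\sigma\cup\{\infty\}$ onto a closed disc, so this function is a uniform limit of real polynomials in $1/(s+1)$ without constant term. Letting $\eta'\to0$, we obtain a sequence of such polynomials $Q$ with $|P_oQ|_\sigma\le2$ and $P_oQ\to1$ locally uniformly on $\mathbb C_\sigma$.

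Define

$$X=\frac{R_0Q}{\Pi_z},\qquad Y=\frac{1-R_0}{\Pi_p},\qquad K=\frac XY,\qquad D=1+R_0(P_oQ-1).$$

The rational functions $X$ and $Y$ have no poles in $\mathbb C_\sigma$, with $X=O(s^{-2})$ and $Y(\infty)=1$. Since $R_0$ vanishes at infinity, $|D-1|_\sigma\to0$ along the sequence. We keep only the terms with $|D-1|_\sigma\le1/2$. The identities

$$S=\frac{\Pi_pY}{D},\qquad KS=\frac{\Pi_pX}{D},\qquad PS=\frac{\Pi_zP_oY}{D}\tag{19}$$

show that $K$ is stabilizing.

Put $\tilde R=1-S-R_0=R_0(P_oQ/D-1)$. Along the sequence, $|\tilde R|_\sigma\to0$ and $|s\tilde R|_\sigma$ stays bounded. Let $(A_c,B_c,C_c)$ be a minimal realization of $-K$.

*Step 2: The holding error.* By linearity, assume $\|u[0]\|+|\xi(0)|\le1$. Solving the Volterra equation of the loop with $U=V+d$ gives

$$V=V_*-(1-S)d,\qquad\hat V_*=S\,C_c(sI-A_c)^{-1}\xi(0)-KS\,\hat y_0.$$

By minimality, $YC_c(sI-A_c)^{-1}$ has no poles in $\mathbb C_\sigma$. Also $|\Pi_p\hat y_0|_\sigma\le C$, since $c_n/p_n=O(1/n)$ as $n\to\infty$. By (19), both $\hat V_*$ and $s\hat V_*-C_c\xi(0)$ are analytic on $\mathbb C_\sigma$ and bounded by $C/(1+|s|)$. Hence $\|V_*\|_t+\|\dot V_*\|_t\le C$ for all $t$.

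Split $V=V_1+V_2$, with $V_1=V_*-R_0d$ and $V_2=-\tilde Rd$. Then $d=d_1+d_2$, where $d_i(t)=V_i(t_j)-V_i(t)$ on $(t_j,t_{j+1})$. The function $d_1$ satisfies (16) with $\delta=Hd_2-\dot V_*$. Thus

$$\|d_1\|_t\le C_1|H|_\sigma\|d_2\|_t+C,\tag{20}$$

where $C_1$ does not depend on $Q$.

Let $I$ be a hold interval starting at $t_j$, or an initial part of one. Then

$$|I|\,V_2(t_j)^2\le\int_IV_2^2+2T\int_I|V_2\dot V_2|.$$

Using $d_2^2\le2V_2(t_j)^2+2V_2^2$ and summing, we obtain

$$\|d_2\|_t^2\le4e^{2\sigma T}\big(|\tilde R|_\sigma^2+T|\tilde R|_\sigma|s\tilde R|_\sigma\big)\|d\|_t^2.\tag{21}$$

Fix $Q$ so far along the sequence that (20) and (21) give $\|d\|_t\le\frac12\|d\|_t+C$. Then $\|d\|_t$, $\|V\|_t$ and $\|\dot V\|_t$ are bounded independently of $t$ and of the schedule. Consequently $|V(t)|+|U(t)|\le Ce^{-\sigma t}$.

*Step 3: The states.* Let $p_n\ge0$, and evaluate $\hat U=S\hat d+\hat V_*$ at $p_n$. The terms $S\hat d$ and $SC_c(sI-A_c)^{-1}\xi(0)$ vanish there by (19). The term $KS\hat y_0=(1-S)\hat y_0/P$ equals $u_n(0)/b_n$. Therefore $u_n(0)+b_n\hat U(p_n)=0$, and (3) gives

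$$u_n(t)=-b_n\int_t^\infty e^{p_n(t-t')}U(t')\,dt'=O(e^{-\sigma t}).$$

For $p_n<0$, (3) gives $|u_n(t)|\le e^{-\sigma t}\big(|u_n(0)|+C/|p_n+\sigma|\big)$. These bounds are square summable, so $\|u[t]\|\le Ce^{-\sigma t}$.

Applying (4) to the stable modes gives $|y(t)|\le C(1+t^{-3/4})e^{-\sigma t}$. By observability, we can choose $L_c$ such that the spectrum of $A_c-L_cC_c$ lies in $\operatorname{Re}s<-\sigma$. The equation

$$\dot\xi=(A_c-L_cC_c)\xi+B_cy+L_cV$$

then gives $|\xi(t)|\le Ce^{-\sigma t}$. ∎

## 5 Maximum Sampling Diameter

Let $\Omega$ be the set of all $p_n$ and $z_n$, and let $\Omega_+$ be the set of its positive elements, of which there are at most $2N$. Define

$$B(s)=\prod_{w\in\Omega_+}\frac{s-w}{s+w},\qquad r_n=\frac{1}{B'(p_n)}=2p_n\prod_{w\in\Omega_+\setminus\{p_n\}}\frac{p_n+w}{p_n-w},\qquad\Gamma=\sum_{n=1}^Nr_n.\tag{22}$$

All asymptotic statements in this section refer to $\lambda\to\infty$ and are uniform in $q\ge0$.

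**Lemma 5.** *The numbers $r_1,\dots,r_N$ are positive. With $\kappa=\frac{4\sqrt2}{\pi}\ln(1+\sqrt2)$,*

$$\Gamma\asymp\lambda^{-1/4}(q+\sqrt\lambda)\,e^{\kappa\sqrt\lambda},\tag{23}$$

$$\sum_{n=1}^Nr_n(\lambda-p_n)=O(\sqrt\lambda\,\Gamma),\qquad\sum_{n=1}^N\frac{r_n}{p_n}=O(\Gamma/\lambda).\tag{24}$$

*Proof:* Put $E=\Delta_p\Delta_z/B$. The entire function $\Delta_p\Delta_z$ has order $1/2$, so Hadamard's factorization gives

$$E(s)=E(\lambda)\prod_{w\in\Omega}\frac{s+|w|}{\lambda+|w|},\qquad E(\lambda)=\frac{1+q}{B(\lambda)}>0.$$

The function $\phi(x,s)=\sinh(x\sqrt{s-\lambda})/\sqrt{s-\lambda}$ satisfies $(\phi\,\phi_{sx}-\phi_x\phi_s)_x=\phi^2$. Integrating over $[0,1]$ at $s=p_n$ gives

$$\Delta_p'(p_n)\Delta_z(p_n)=\nu_n^{-2}\int_0^1\sin^2(\nu_nx)\,dx\asymp n^{-2}.$$

Hence $r_n\asymp n^2E(p_n)>0$.

The factors of $E(p_n)/E(\lambda)$ are $1-\nu_n^2/(\lambda+|w|)\in(0,1)$. The factor with $w=p_n$ is at most $2p_n/\lambda$. At least $c\sqrt\lambda$ other factors have $w\in\Omega_+$, and each of these is at most $e^{-\nu_n^2/(2\lambda)}$. In the other direction, $\sum_{w\in\Omega}(\lambda+|w|)^{-1}=O(\lambda^{-1/2})$. Therefore

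$$r_n\le CE(\lambda)\frac{p_n}{\lambda}n^2e^{-cn^2/\sqrt\lambda}\quad(n\le N),\qquad r_n\ge cE(\lambda)n^2\quad(n\pi\le\lambda^{1/4}).$$

Summation gives $\Gamma\asymp\lambda^{3/4}E(\lambda)$ and (24).

It remains to estimate $E(\lambda)$. Let $F_1(\nu)=\ln(2-\nu^2/\lambda)$ and $F_2(\nu)=\ln(\lambda/\nu^2)$ for $\nu\le\sqrt\lambda$, and let both vanish for larger $\nu$. Then

$$-\ln B(\lambda)=\sum_n(F_1+F_2)(n\pi)+\sum_n(F_1+F_2)(\nu_n).$$

The function $F_1$ is monotone and bounded by $\ln2$, so each of its two sums is $\frac1\pi\int_0^\infty F_1+O(1)$. Stirling's formula gives

$$\sum_nF_2(n\pi)=\frac1\pi\int_0^\infty F_2-\frac12\ln\lambda+O(1).$$

Next, $n\pi-\nu_n$ is $O(n/q)$ for $n\le q$, and is $\pi/2+O(q/n)$ for $n>q$. It follows that

$$\sum_n\big(F_2(\nu_n)-F_2(n\pi)\big)=\sum_{q<n\le N}\frac1n+O(1)=\ln\frac{q+\sqrt\lambda}{q+1}+O(1).$$

Finally,

$$\int_0^\infty(F_1+F_2)=\sqrt\lambda\int_0^1\ln\frac{2-x^2}{x^2}\,dx=2\sqrt2\ln(1+\sqrt2)\,\sqrt\lambda.$$

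Thus $E(\lambda)\asymp\lambda^{-1}(q+\sqrt\lambda)e^{\kappa\sqrt\lambda}$, which proves (23). ∎

**Lemma 6.** *Suppose that a stabilizing controller with the collocated sensor tolerates $T<1/(2\lambda)$, and let $\alpha$ satisfy (11). Then*

$$(1-2\lambda T)^{2N}\,\Gamma'\le(8\alpha+4\lambda)\Big(1+\frac{1}{8\alpha T}\Big),\qquad\Gamma':=\sum_{n=1}^N\frac{4\lambda p_n}{(\lambda+p_n)^2}\,r_n.\tag{25}$$

*Proof:* By Theorem 1, $f$ omits the ray $(-\infty,-\alpha]$ on $\mathcal D$. The function

$$\chi(w)=\frac{\sqrt{1+w/\alpha}-1}{\sqrt{1+w/\alpha}+1}=\frac{w/\alpha}{(1+\sqrt{1+w/\alpha})^2}$$

maps the complement of this ray into the unit disc. On $\mathcal D$ we have $|\chi(s)|\le|s|/(4\alpha)\le1/(8\alpha T)$. By (7), the analytic function $\Phi=\chi-\chi\circ f$ on $\mathcal D$ satisfies

$$|\Phi|\le1+\frac1{8\alpha T},\qquad\Phi(z_n)=0,\qquad\Phi(p_n)=\chi(p_n)\ge\frac{p_n}{4\alpha+2\lambda}$$

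at the positive $z_n$ and $p_n$.

The map $\zeta=s/(1-2Ts)$ takes $\mathcal D$ onto the right half-plane. Denote the image of $w$ by $\tilde w$, and define $\tilde B$ and $\tilde r_n$ from these images as in (22). The function $\Phi/(\tilde B\,(\zeta+\lambda)^2)$ has poles in the half-plane only at the $\tilde p_n$. Integrate it along vertical lines approaching the imaginary axis, where $|\tilde B|=1$. The residue theorem gives

$$\sum_{n=1}^N\frac{\tilde r_n\,\Phi(p_n)}{(\tilde p_n+\lambda)^2}\le\frac{\sup|\Phi|}{2\pi}\int_{\mathbb R}\frac{d\omega}{\omega^2+\lambda^2}=\frac{\sup|\Phi|}{2\lambda}.$$

For distinct $p,w\in(0,\lambda)$,

$$\frac{\tilde p+\tilde w}{\tilde p-\tilde w}=\frac{p+w}{p-w}\Big(1-\frac{4Tpw}{p+w}\Big),\qquad\frac{4Tpw}{p+w}\le2\lambda T,\qquad\frac{\tilde p}{(\tilde p+\lambda)^2}\ge\frac{(1-2\lambda T)\,p}{(p+\lambda)^2}.$$

Hence $\tilde r_n/(\tilde p_n+\lambda)^2\ge(1-2\lambda T)^{2N}r_n/(p_n+\lambda)^2$. Substituting this and the bounds on $\Phi$ gives (25). ∎

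We can now prove the main result.

**Theorem 3.** *As $\lambda\to\infty$, uniformly in $q\ge0$, the diameter $T_c$ of Definition 2 satisfies*

$$(4-o(1))\frac{\ln\Gamma}{\Gamma}\le T_c\le(8+o(1))\frac{\ln\Gamma}{\Gamma}.\tag{26}$$

*The lower bound is achieved by finite-dimensional controllers satisfying (18). In particular,*

$$T_c\asymp\lambda^{1/4}\,\frac{\sqrt\lambda+\ln(1+q)}{\sqrt\lambda+q}\,e^{-\kappa\sqrt\lambda}.$$

*Proof:* By (23), every fixed power of $\lambda$ is $\Gamma^{o(1)}$. Fix $\eta\in(0,1)$.

*Upper bound.* Suppose that a stabilizing controller tolerates $T=(8+\eta)\ln\Gamma/\Gamma$. Fix $\theta$ with $(1-\theta)^3(8+\eta)>8$, and put

$$\alpha=\frac{\ln\Gamma}{(1-\theta)^3T}=\frac{\Gamma}{(1-\theta)^3(8+\eta)}.$$

The left side of (11) is $\Gamma^{1/2+o(1)}$, and the right side is $\theta\,\Gamma^{1/(2(1-\theta))}$. So (11) holds for large $\lambda$.

Since $p_n/\lambda\le4\lambda p_n/(\lambda+p_n)^2\le1$, (24) gives $\Gamma'=(1-o(1))\Gamma$. Moreover, $N\lambda T\to0$, $\alpha T\to\infty$ and $\lambda=o(\alpha)$. Lemma 6 now gives $\Gamma\le(8+o(1))\alpha$, which contradicts the choice of $\theta$ for large $\lambda$.

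*Lower bound.* There is a unique $a>p_1/2$ for which the positive numbers

$$\mu_n=\frac{r_n(1+1/p_n)}{2(2a-p_n)},\qquad1\le n\le N,$$

sum to one. It satisfies $0\le4a-\sum_nr_n(1+1/p_n)\le2\lambda$. By (24), $a=(\frac14+o(1))\Gamma$.

Let $B_n$ be the product $B$ with the factor for $p_n$ removed, so that $B_n(p_n)=2p_n/r_n$. Define

$$\varphi(s)=\frac{s}{s+1}\sum_{n=1}^N\mu_nB_n(s),\qquad H=\frac{2a\varphi}{1+\varphi}.$$

On $\operatorname{Re}s\ge0$ we have $|\varphi(s)|\le|s/(s+1)|<1$, and $\varphi(\infty)=1$. Hence $H$ has all its poles in $\operatorname{Re}s<0$, and $H(\infty)=a$. The function $\varphi$ vanishes at $0$ and at the positive $z_n$, and $\varphi(p_n)=p_n/(2a-p_n)$. This gives (17). Also

$$H-a=-a\,\frac{1-\varphi}{1+\varphi}$$

has nonpositive real part on the imaginary axis, so $m_0=0$.

To bound $m_1$, recall that $|1-\prod_ih_i|\le\sum_i|1-h_i|$ whenever all $|h_i|\le1$. On the imaginary axis, for $w>0$,

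$$|s|\,\Big|1-\frac{s-w}{s+w}\Big|\le2w,\qquad|s|\,\Big|1-\frac{s}{s+w}\Big|\le w.\tag{27}$$

Thus $|s(1-\varphi)|\le L:=1+4N\lambda$ on that axis. For $|s|\ge L$ this implies $|1+\varphi|\ge1$. For $|s|\le L$ we have

$$|1+\varphi|\ge1-\frac{L}{\sqrt{1+L^2}}\ge\frac{1}{4L^2}.$$

Hence $m_1\le4L^3a$, and (15) holds as soon as $\frac8\pi L^3Te^{aT}<1$. For $T=(4-\eta)\ln\Gamma/\Gamma$, the left side is $\Gamma^{-\eta/4+o(1)}$. Theorem 2 therefore applies for large $\lambda$.

This proves (26). The last assertion follows from (23), since $\ln\Gamma\asymp\sqrt\lambda+\ln(1+q)$. ∎

**Remark 3.** Apply the residue argument of Lemma 6 on the right half-plane itself, with $s(1-S)$ in place of $\Phi$. It shows that $\sup_{\operatorname{Re}s>0}|s(1-S)|\ge\Gamma'/2$ for every stabilizing controller with the collocated sensor. The small-gain condition $\frac{2T}\pi\sup|s(1-S)|<1$ of [4] can thus never certify a diameter above $\pi/\Gamma'$. Even with the best controller, it falls short of $T_c$ by a factor of at least $c\sqrt\lambda$.

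The next result shows that the exponential loss in Theorem 3 requires both the collocated sensor and the lack of access to the held input.

**Theorem 4.** *Under Assumption 1, let $T_0=5/(8\sum_{n=1}^Np_n)$. Then $T_0\ge\lambda^{-3/2}$, and the following statements hold.*

*(i) With the anti-collocated sensor, a finite-dimensional stabilizing controller satisfies (18) for all schedules of diameter at most $T_0$. In particular, $T_a\ge\lambda^{-3/2}$.*

*(ii) Suppose that $q>0$ and that no $p_n$ is zero. Use the collocated observer of [1], driven by the held input. Then a linear feedback of its first $N$ modes makes the plant and observer exponentially stable in $L^2$, uniformly over all schedules of diameter at most $T_0$.*

*Proof:* Since $N<\sqrt\lambda/\pi+\frac12<\sqrt\lambda/2$, we have $T_0\ge\lambda^{-3/2}$. Take

$$H=s\Big(1-\prod_{n=1}^N\frac{s-p_n}{s+p_n}\Big)=\sum_{n=1}^N2p_n\,\frac{s}{s+p_n}\prod_{i<n}\frac{s-p_i}{s+p_i}.$$

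Then $a=2\sum_{n\le N}p_n$ and $|H|\le a$ on the imaginary axis, so $m_0=0$. By (27),

$$m_1\le\sum_{n=1}^N2p_n\Big(p_n+2\sum_{i<n}p_i\Big)=\frac{a^2}2.$$

Condition (15) therefore holds if $aT(e^{aT}-1)<\pi$. This is true for $T=T_0$, where $aT=5/4$. The anti-collocated plant has no zeros, so (17) holds and Theorem 2 proves (i).

For (ii), Proposition 1 of [1] maps the observer error, by a boundedly invertible transformation, to a heat equation that is exponentially stable in $L^2$ for every $q>0$. The error does not depend on the common input of the plant and the observer.

Let $x=(u_1,\dots,u_N)$, and let $\tilde x$ be its estimation error. By (3), there is a row vector $F$ such that the feedback $U=Fx$ moves each $p_n$, $n\le N$, to $-p_n$. Apply $U=F(x(t_j)-\tilde x(t_j))$ on $[t_j,t_{j+1})$, and put

$$V=Fx,\qquad d(t)=V(t_j)-V(t),\qquad w(t)=-F\tilde x(t_j).$$

Then $U=V+d+w$. The pole placement gives $V=V_*-(H/s)(d+w)$, where $V_*$ is an exponentially decaying free response. Thus $d$ satisfies (16) with $\delta=Hw-\dot V_*$.

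For small $\sigma$, Lemma 4 bounds $\|d\|_t$ by a constant times the norm of the initial state. Hence $x$ and $U$ decay at rate $\sigma$. The remaining modes are estimated as in Step 3 of the proof of Theorem 2. ∎

**Remark 4.** These results assume an exact model and noise-free measurements, as in [1]. The controllers of Theorem 2 approximately invert part of the plant, and we claim no bound on their order or their noise gain.

## 6 Numerical Example

Take $\varepsilon=1$, $\lambda=100$ and $q=51$. These values also satisfy the assumption $q>\lambda/2\varepsilon$ of [1]. The plant has three unstable modes:

| $n$ | $p_n$ | $z_n$ | $r_n$ |
|---|---|---|---|
| 1 | 90.506 | 90.130 | $4.16\times10^6$ |
| 2 | 62.018 | 60.522 | $6.83\times10^5$ |
| 3 | 14.522 | 11.174 | $1.1\times10^3$ |

This gives $\Gamma\approx4.84\times10^6$ and $\Gamma'\approx4.80\times10^6$.

For an upper bound on $T_c$, take $T=6\times10^{-5}$, $\theta=0.05$ and $\alpha=28/T$. Then $M\approx122.4$, and the two sides of (11) are about $1.37\times10^4$ and $1.54\times10^4$, so (11) holds. The left and right sides of (25) are about $4.46\times10^6$ and $3.75\times10^6$, so (25) fails. No stabilizing controller with the collocated sensor tolerates this diameter.

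For a lower bound, take $H=\sum_nr_n\frac{s}{s+p_n}B_n$. This function satisfies (17), with $a=\Gamma$ and $m_0=0$, and (27) gives $m_1\le658\,\Gamma$. Condition (15) then holds for $T=1.4\times10^{-6}$. Together with Theorem 4, we obtain

$$1.4\times10^{-6}\le T_c\le6\times10^{-5},\qquad T_a\ge T_0\approx3.7\times10^{-3}.$$

With only three unstable modes, moving the sensor or supplying the held input to the observer already increases the achievable diameter by a factor of more than $60$.

## 7 Conclusion

We have considered stabilizing LTI output feedbacks that are emulated without access to the held input. For the collocated reaction-diffusion plant, the best sampling diameter has been determined within a factor $2+o(1)$ as $\lambda/\varepsilon\to\infty$, and it decays exponentially in $\sqrt{\lambda/\varepsilon}$. A polynomial diameter has been obtained with anti-collocated sensing, and also with the collocated observer of [1] when it is driven by the held input. The exact constant in (26) remains open. So does the corresponding limit when the hold intervals are also bounded from below, since the schedules in Theorem 1 may contain very short intervals.
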